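# An $n^{1/2-o(1)}$ lower bound for all symmetric linear programming methods of fixed arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the exponent $1/2$ in the iteration bound of interior-point methods cannot be improved by any symmetric method of fixed arity. Such a method reads the whole constraint matrix and applies arbitrary functions to arrays with a fixed number of indices. It may not use the numbering of the rows and columns, or give them independent random labels. A Newton system, a pseudoinverse or a vector of leverage scores costs $O(\log n)$ of its rounds. For every fixed arity, every $\eta>0$, all large $n$ and all $\varepsilon\le 1/3$, we construct one linear program with $n$ variables and a perfectly centered start on which every such method needs $n^{-\eta}\min\{n,\sqrt{n\log(1/\varepsilon)}\}$ rounds to reduce the duality gap by the factor $\varepsilon$. No oracle, span, neighborhood or complexity-theoretic assumption is made. For arity at least three, the exponent of $n$ is optimal when $\log(1/\varepsilon)=n^{o(1)}$ and when $\log(1/\varepsilon)\ge n$.

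## 1 Main theorem and the class of methods

We study the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},\tag{1}$$

where $A$ has $n$ columns and may have dependent rows. If $b=A\mathbf 1$ and $c=\mathbf 1$, then $(\mathbf 1,0,\mathbf 1)$ lies on the central path and has gap $n$. Call $x$ an *$\varepsilon$-solution* if

$$x\ge0,\qquad \|Ax-b\|_\infty\le\varepsilon n^{-5},\qquad c^Tx\le \mathrm{OPT}+\varepsilon n.\tag{2}$$

Any feasible primal-dual point whose gap is at most $\varepsilon$ times the initial gap supplies an $\varepsilon$-solution.

Let $\Omega$ be the disjoint union of the row and column index sets. A *symmetric method of arity $k$* computes arrays $H_0,H_1,\dots$ indexed by $\Omega^k$. An entry may be any object, such as a long list of real numbers. For $\mathbf i=(i_1,\dots,i_k)$, the entry $H_0(\mathbf i)$ records which of these indices coincide, which are rows, and the entries of $A,b,c$ at these indices. A *round* is an update

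$$H_{r+1}(\mathbf i)=F_r\Big(H_r(\mathbf i),\ \big\{\!\!\big\{\big(H_r(\mathbf i[1\leftarrow j]),\dots,H_r(\mathbf i[k\leftarrow j])\big):j\in\Omega\big\}\!\!\big\}\Big).\tag{3}$$

Double braces denote a multiset, and $\mathbf i[l\leftarrow j]$ is $\mathbf i$ with its $l$th index replaced by $j$. After $K$ rounds the method returns $x_j=F_{\rm out}(H_K(j,\dots,j))$ for each column $j$.

The functions $F_r$ and $F_{\rm out}$ are arbitrary and need not be computable. They may be chosen at random, and with full knowledge of the LP and its solution. The restriction is that the same function is applied at every position. Thus (3) has the information flow of $k$-dimensional Weisfeiler–Leman refinement [6]. Section 7 shows that arity three already contains the usual operations of an interior-point method.

**Theorem 1.1 (One centered LP, all symmetric methods).** *Fix $k\ge2$ and $\eta>0$, and let $n$ be sufficiently large in terms of $k$ and $\eta$. For every $\varepsilon\in(0,1/3]$ there is a matrix $A$ with $n$ columns, at most $2n$ rows and rational entries of $O(\log(n/\varepsilon))$ bits with the following property. For $b=A\mathbf 1$ and $c=\mathbf 1$, every symmetric method of arity $k$ that returns an $\varepsilon$-solution uses*

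$$K\ \ge\ n^{-\eta}\min\Big\{n,\ \sqrt{n\log(1/\varepsilon)}\Big\}\tag{4}$$

*rounds. In particular, on the instance for $\varepsilon=1/3$, dividing the initial gap by three takes at least $n^{1/2-\eta}$ rounds.*

The instance comes before the method:

$$\forall (k,\eta)\quad\forall\text{ large }n\quad\forall\varepsilon\quad\exists\text{ one LP}\quad\forall\,(F_0,F_1,\dots,F_{\rm out}).$$

The note [1] obtains this order of quantifiers for tail-preserving Newton-span computations. Here the method may also change the barrier, form vector-valued targets from the matrix, and leave both the Newton span and the positive orthant.

The proof uses two programs built from one linear recurrence of length $T$. Section 3 shows that a symmetric method needs order $T$ rounds to behave differently on them. Sections 4 and 5 show that their optimal values are far apart. The main difficulty is to achieve this separation with only about $T^2$ variables.

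## 2 The two programs and their tables

Fix an integer $J\ge\max\{200,51/\eta\}$. Choose an integer $\kappa$ so large that

$$d=6(k+2)\kappa J^2,\qquad m=\lceil\log_2((J+2)d)\rceil\qquad\text{satisfy}\qquad (m+1)J\le\kappa.\tag{5}$$

This is possible because $m$ grows logarithmically in $\kappa$. These four constants depend only on $k$ and $\eta$. Put

$$L=\min\Big\{\Big\lfloor\log_2\frac{2}{3\varepsilon}\Big\rfloor,\ \lfloor n^{1-1/J}\rfloor\Big\}\ge1.$$

By Bertrand's postulate there is a prime $q$ with

$$q\le (n/L)^{1/(\kappa(2J+200))}\le 2q.\tag{6}$$

Set $\mathbb F=\mathbb F_q$, $\beta=q^\kappa$ and $T=L\beta^J$. Since $n/L\ge n^{1/J}$, the prime $q$ tends to infinity with $n$, uniformly in $\varepsilon$. We assume throughout that $q$ is large in terms of the constants. Then (6) gives

$$L\beta^{2J+200}\le n\le q^{4\kappa J^2}.\tag{7}$$

*The recurrence.* Let $G=\mathbb F^d$, and let $B_1,\dots,B_T$ be invertible $d\times d$ matrices over $\mathbb F$, to be chosen in Lemma 3.1. For $w\in G$ define $w_0=w$ and $w_t=B_tw_{t-1}$. For a set $Q$ of at most $J+2$ times, let $w_Q$ be the concatenation of the $w_t$, $t\in Q$, in increasing order of $t$, padded with zeros to length $2^m$.

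*The hash.* Take a complete binary tree of height $m$ and call its vertices *gates*. Given $\xi\in\mathbb F^{2^m}$ and a *seed* $\sigma\in\mathbb F^\kappa$, each gate $\nu$ receives a word $W_{\nu,\sigma}(\xi)$ with positions $0,\dots,\kappa$. The $l$th input gate receives $(\xi_l,0,\dots,0)$. A gate whose children have words $u,u'$ receives the word with entries

$$W_0=0,\qquad W_j=\sum_{i=0}^{j-1}\big(u_i\sigma_j^{2i}+u'_i\sigma_j^{2i+1}\big),\quad 1\le j\le\kappa.\tag{8}$$

Every word is linear in $\xi$, and its position $j$ depends on the seed only through $\sigma_1,\dots,\sigma_j$. Let $h_\sigma(\xi)$ be the word at the top gate. It takes at most $\beta$ values. List the seeds as $\sigma^1,\dots,\sigma^\beta$.

*Nodes and addresses.* Divide $[0,T]$ into $L$ *epochs* of length $\beta^J$. Each epoch is the root of a complete $\beta$-ary tree of intervals, of height $J$. A node $v=[t,t']$ of height $j\ge1$ has *marks* $\tau_i=t+i\beta^{j-1}$ for $0\le i\le\beta$, and children $v_i=[\tau_{i-1},\tau_i]$ for $1\le i\le\beta$. A leaf $[t-1,t]$ has marks $t-1,t$ and *owns* step $t$. Two nodes are *adjacent* if they are parent and child, or consecutive roots.

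Each node has a set $P_v$ of stored times and a linear map $\alpha_v$ on $G$, its *address*. For a root $[t,t']$, let $P_v=\{t\}$ and let the address be empty. For children put

$$P_{v_i}=P_v\cup\{\tau_{i-1}\},\qquad \alpha_{v_i}(w)=\big(\alpha_v(w),\ h_{\sigma^i}(w_{P_v})\big).\tag{9}$$

Thus $|P_v|\le J+1$, and an address takes at most $\beta^J$ values. The position of a child serves as its seed, so we do not need a copy of the child for every seed. This saving is what makes the size nearly quadratic.

*Views and tables.* The *views* of $v$ are the following linear maps on $G$:

1. all words $W_{\nu,\sigma}(w_Q)$, where $Q=P_v\cup\{\tau\}$ or $Q=\{\tau\}$ for a mark $\tau$ of $v$;
2. if $v$ owns step $t$, all partial sums $\sum_{l\le j}(B_t)_{il}(w_{t-1})_l$, for $1\le i,j\le d$.

A *table* consists of a node $v$ and a set of at most 20 of its views. We also write $V$ for the associated linear map, which sends $w$ to $\alpha_v(w)$ and the values of these views. Views and tables with different names are kept distinct even if their maps coincide.

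Introduce a variable $p_V(u)\ge0$ for each table $V$ and each $u\in\operatorname{im}V$. Impose

$$\sum_u p_V(u)=1,\qquad p_{V'}(u')-\sum_{u\mapsto u'}p_V(u)=0.\tag{10}$$

The second equation is imposed for all $u'\in\operatorname{im}V'$ whenever $V,V'$ belong to equal or adjacent nodes and $V(w)$ determines $V'(w)$. The arrow denotes the induced map of values. Every probability distribution on $G$ gives a solution of (10). The uniform distribution gives $\bar p_V(u)=1/|\operatorname{im}V|$.

A node has at most $\beta^3$ views, each with at most $\beta^2$ values. It therefore has at most $\beta^{60}$ tables, each with at most $\beta^{J+40}$ values. There are at most $2L\beta^J$ nodes, and adjacency makes them a tree. Hence (10) has $n_1\le 2L\beta^{2J+100}$ variables and at most $7L\beta^{2J+160}$ equations. Both numbers are at most $n/10$ by (7).

*The objectives.* For a quadruple of seeds, the corresponding *input table* belongs to the first root and consists of the views $h_\sigma(w_0)$ for these seeds. Let $D_0(p)$ be the average, over all $\beta^4$ quadruples, of the mass that the input table puts on nonzero values. The *output table* belongs to the last root and consists of one input-gate view that displays $(w_T)_1$. For $\iota\in\{0,1\}$ let

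$$\varphi_\iota(p)=2^{L-1}D_0(p)+\big(\text{mass of the output table on }(w_T)_1\ne\iota\big).\tag{11}$$

These linear forms have the same value $\Phi=\varphi_\iota(\bar p)$, and $0<\Phi\le2^L$.

Add $n_2=n-n_1$ nonnegative variables $z_i$, with equations

$$z_i-\varphi_\iota(p)/\Phi=0.\tag{12}$$

Let $x$ consist of the $z_i$ and the scaled entries $|\operatorname{im}V|\,p_V(u)$. *Program $\iota$* minimizes $\mathbf 1^Tx$ over $x\ge0$ subject to (10) and (12). Write its equations, with the row scaling just displayed, as $A^\iota x=b$.

The vector $\mathbf 1$ is feasible for both programs, so $b=A^\iota\mathbf 1$. There are at most $2n$ rows, and the entries have $O(L+\log n)$ bits. On the feasible set,

$$\mathbf 1^Tx=n_1+n_2\,\varphi_\iota(p)/\Phi .$$

The point mass at $w=0$ has $\varphi_0=0$. Therefore

$$\mathrm{OPT}(\text{program }0)=n_1.\tag{13}$$

Program 0 is the LP of Theorem 1.1. Program 1 is used only in the proof.

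## 3 One round uses up at most $k+1$ steps

A *form dated $t$* is a map $w\mapsto\ell\, w_t$, specified by $t$ and a row vector $\ell$. Each position of a word $W_{\nu,\sigma}(w_Q)$ is a sum of $|Q|$ such forms, one for each $t\in Q$. A partial sum for step $t$ is a form dated $t-1$. The *forms of a table* are all the summands that occur in its address and views. They determine the value of the table, and their number is at most

$$(J+20)(\kappa+1)(J+2)\le R:=2\kappa J^2 .$$

A table owns the step owned by its node, if there is one. The vectors $\ell$ in its forms depend on $B_t$ only if it owns step $t$.

**Lemma 3.1 (Generic steps).** *The matrices $B_t$ can be chosen so that the following holds. Take at most $k+1$ tables and a step $\tau\in\{1,\dots,T\}$ that none of them owns. Let $\mathcal U$ be the span of their forms dated before $\tau$. Let $\mathcal U'$ be the span of their other forms and the form $(w_T)_1$. Then $\mathcal U\cap\mathcal U'=\{0\}$.*

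*Proof.* Choose the $B_t$ independently and uniformly among invertible matrices. Fix the tables and $\tau$, and condition on all matrices except $B_\tau$. Then $\mathcal U$ is a fixed space of forms in $w_{\tau-1}$, and $\mathcal U'$ is a fixed space of forms in $w_\tau$. Their dimensions sum to at most $(k+1)R+1$.

For $\ell\neq0$, the vector $\ell B_\tau$ is uniform among nonzero vectors. A nonzero intersection thus has probability at most $q^{(k+1)R+1}/(q^d-1)$. There are at most $n^{k+2}$ choices of the tables and $\tau$. By (5) and (7), the total failure probability is at most

$$\frac{q^{(6k+10)\kappa J^2+1}}{q^{(6k+12)\kappa J^2}-1}<1.\qquad\square$$

Fix such matrices. The two programs have the same index set $\Omega$. Partition it into *families*:

- the columns $(V,u)$ of one table, which we attach to $V$;
- the rows $(V,V',u')$ of one pair in (10), which we attach to $V'$;
- a singleton for each remaining index, attached to no table.

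An element $\omega\in G$ permutes each family. It adds $V(\omega)$ to $u$, adds $V'(\omega)$ to $u'$, and fixes the singletons. Write $\omega i$ for the image of an index $i$.

For $1\le\tau\le T$, call $\omega$ *$\tau$-admissible* for a tuple of indices if $(\omega_T)_1=1$ and all forms of the attached tables that are dated before $\tau$ vanish at $\omega$. Admissibility is preserved when $\tau$ is lowered or indices are dropped.

If $\omega$ is 1-admissible for a row $i$ and a column $j$, then

$$A^1_{\omega i,\omega j}=A^0_{ij},\qquad b_{\omega i}=b_i.\tag{14}$$

Indeed, (10) is invariant under every $\omega$. In (12), a column $j$ of an input table is fixed by $\omega$, because all forms of that table are dated 0. A column of the output table is shifted by one, which changes the target in (11) from 0 to 1.

**Lemma 3.2 (Extension by one index).** *Let $\omega$ be $\tau$-admissible for a tuple $\mathbf i$ of at most $k$ indices, where $\tau\ge k+2$. There are elements $\omega^j\in G$, for $j\in\Omega$, such that $j\mapsto\omega^jj$ permutes each family, $\omega^j\mathbf i=\omega\mathbf i$, and $\omega^j$ is $(\tau-k-1)$-admissible for $(\mathbf i,j)$.*

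*Proof.* Fix a family. Together with $\mathbf i$ it involves at most $k+1$ tables, so some step $\tau'\in[\tau-k-1,\tau]$ is owned by none of them. Apply Lemma 3.1 at $\tau'$. Since $\mathcal U\cap\mathcal U'=\{0\}$, some $\omega'\in G$ annihilates $\mathcal U$ and agrees with $\omega$ on $\mathcal U'$. It is $\tau'$-admissible for $(\mathbf i,j)$, for every $j$ in the family.

The forms of $\mathbf i$ dated before $\tau'$ also vanish at $\omega$. Hence $\omega'$ and $\omega$ agree on all forms of $\mathbf i$, and $\omega'\mathbf i=\omega\mathbf i$. Set $\omega^j=\omega'$ throughout the family. $\square$

**Lemma 3.3 (Transfer between the programs).** *Run the same $K$-round method of arity $k$ on both programs, with outputs $x^0$ and $x^1$. If $(K+2)(k+1)<T$, then $x^1$ is a permutation of $x^0$, and $A^1x^1-b$ is a permutation of $A^0x^0-b$.*

*Proof.* We first show that

$$H^1_r(\omega\mathbf i)=H^0_r(\mathbf i)\quad\text{whenever $\omega$ is $\tau$-admissible for $\mathbf i$ and }\tau\ge1+r(k+1).\tag{15}$$

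For $r=0$ this follows from (14). For the step from $r$ to $r+1$, take the $\omega^j$ of Lemma 3.2. The induction hypothesis gives

$$H^1_r\big((\omega\mathbf i)[l\leftarrow\omega^jj]\big)=H^0_r(\mathbf i[l\leftarrow j])\qquad\text{for all }l,j.$$

Since $j\mapsto\omega^jj$ is a bijection, the multisets in (3) agree. The first arguments agree by induction as well. This proves (15).

Any $\omega$ with $(\omega_T)_1=1$ is $T$-admissible for the empty tuple. Lemma 3.2 gives a permutation $i\mapsto i'=\omega^ii$. By (15), $x^1_{i'}=x^0_i$ for every column $i$.

For a row $i$, apply Lemma 3.2 again, to $\omega^i$ and the tuple $(i)$. The resulting admissibility level is $T-2(k+1)\ge1+K(k+1)$. By (14) and (15), we obtain a permutation $j\mapsto j''$ of the columns with $A^1_{i'j''}=A^0_{ij}$ and $x^1_{j''}=x^0_j$. Also $b_{i'}=b_i$. So row $i'$ of program 1 has the same residual as row $i$ of program 0. $\square$

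## 4 A local positivity certificate for the hash

In this section and the next, $p\ge0$ is an exact solution of (10). It need not come from a distribution on $G$, so we use only inequalities that can be verified a few views at a time.

Fix a node $v$. For real functions on $G$, write $f\preceq_r f'$ if $f'-f$ is a sum of nonnegative functions, each determined by at most $r$ views of $v$. We use the product rule

$$0\preceq_r f,\quad g\preceq_{r'}g'\qquad\Longrightarrow\qquad fg\preceq_{r+r'}fg'.\tag{16}$$

If $f$ is determined by a set of at most ten views, let $V$ be their table at $v$ and put

$$\langle f\rangle_v=\sum_{u\text{ with address }0}p_V(u)f(u).$$

At a root the sum is over all $u$.

This defines a linear functional on the span of these functions. To see it, let $\chi$ be an additive character of $G$ that factors through two tables of $v$, each with at most ten views. By (10), both tables give $\chi$ the same mean as the table of their union. Characters are linearly independent, so these means define one linear functional. Applying it to $1[\alpha_v=0]f$ gives $\langle f\rangle_v$.

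The functional is monotone for $\preceq_{10}$. By (9) and (10), if $f$ is a sum of functions each determined by at most nine views common to $v$ and its child $v_i$, then

$$\langle f\rangle_{v_i}=\big\langle\, 1[h_{\sigma^i}(w_{P_v})=0]\,f\,\big\rangle_v.\tag{17}$$

Similarly, consecutive roots agree on functions of at most ten common views.

Let $e_t$ be the number of nonzero coordinates of $w_t$. For a set $Q$ that occurs in the views of $v$, define

$$E_Q=\sum_{t\in Q}e_t,\qquad g_{Q,\sigma}=1[h_\sigma(w_Q)=0],\qquad a_Q=\frac1\beta\sum_\sigma g_{Q,\sigma},\qquad N_Q=a_Q^4 .$$

The function $N_Q$ will stand in for $1[w_Q=0]$, which involves too many coordinates to be used directly. Clearly $0\preceq_1e_t\preceq_1d$, $0\preceq_1g_{Q,\sigma}\preceq_11$ and $0\preceq_4N_Q\preceq_41$. Put

$$\delta=q^m/\beta,\qquad\gamma=\delta^4.$$

**Lemma 4.1 (Two-sided hash estimate).** *Let $e$ be the indicator that one given coordinate of $w_Q$ is nonzero. Then*

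$$1-g_{Q,\sigma}\preceq_2E_Q,\qquad 1-N_Q\preceq_44E_Q,\tag{18}$$

$$a_Q\,e\preceq_3\delta e,\qquad N_Q\,e\preceq_6\gamma e.\tag{19}$$

*By summation, (19) also holds with $e$ replaced by $e_t$ for $t\in Q$, or by $E_P$ for $P\subseteq Q$.*

*Proof.* The word at a gate is determined by the words of its two children, and it is zero if both are zero. Summing the resulting inequalities between indicators over the tree gives the first part of (18). The second part follows by averaging $1-g_1g_2g_3g_4\preceq_4\sum_l(1-g_l)$ over quadruples of seeds.

For (19), put $\rho=2\kappa/q\le1$. Let $Z_{\nu,j}$ be the fraction of seeds for which the word at $\nu$ vanishes in positions $0,\dots,j$, and let $Z_{\nu,-1}=1$. These are functions of $w$.

Fix a gate $\nu$ and a child $\nu'$. For $0\le i\le j\le\kappa$, let $X_{i,j}$ be the fraction of seeds for which the first nonzero position at $\nu'$ is $i$ and the word at $\nu$ vanishes in positions $0,\dots,j$. We claim that

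$$X_{i,j+1}\preceq_2\rho X_{i,j},\qquad i\le j<\kappa.\tag{20}$$

Fix $\sigma_1,\dots,\sigma_j$. Positions $0,\dots,j$ of the two children do not depend on the rest of the seed, so two views determine them. These positions determine the event counted by $X_{i,j}$. They also determine the polynomial in $\sigma_{j+1}$ that gives position $j+1$ in (8). On that event, the polynomial is nonzero and has degree less than $2\kappa$. It therefore vanishes for at most a fraction $\rho$ of the values of $\sigma_{j+1}$. Averaging over $\sigma_1,\dots,\sigma_j$ proves (20).

Comparing indicators one seed at a time gives

$$X_{i,i}\preceq_2Z_{\nu',i-1},\qquad Z_{\nu,j}\preceq_2Z_{\nu',j-1}+\sum_{i=0}^{j-1}X_{i,j}.$$

Together with (20), these imply

$$Z_{\nu,j}\preceq_2\sum_{i=0}^j\rho^{j-i}Z_{\nu',i-1},\qquad 0\le j\le\kappa.\tag{21}$$

Now follow the path from the input gate of $e$ to the top. For the gate $\nu$ at height $l$ on this path, we claim

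$$eZ_{\nu,j}\preceq_3\rho^{-l}(2\rho)^{j+1}e,\qquad -1\le j\le\kappa.$$

The case $j=-1$ holds because $\rho\le1$. At the input gate, $eZ_{\nu,j}=0$ for $j\ge0$. The induction step follows from (21) multiplied by $e$, since

$$\sum_{i=0}^j\rho^{j-i}\rho^{1-l}(2\rho)^i\le\rho^{-l}(2\rho)^{j+1}.$$

At the top gate $Z_{\nu,\kappa}=a_Q$, and $\rho^{-m}(2\rho)^{\kappa+1}=O(q^{m-\kappa-1})\le\delta$. This proves the first part of (19). Multiplying it by $a_Q^3,a_Q^2,a_Q,1$ and chaining the four inequalities gives the second. $\square$

## 5 Addresses and the loss over an epoch

Regard $w=0$ as the correct trajectory. In a local relaxation, incorrect mass can corrupt further mass at every step. A node has $\beta$ children, so one would expect its loss to be $\beta$ times that of a child. However, mass that is incorrect on entering the node shares the correct address in at most $q^m$ children. The next lemma shows that the loss grows only by the factor $q^{m+1}\le\beta^{1/J}$.

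Define $\lambda_j=d\beta\gamma\,q^{(m+1)j}$. By (5),

$$\beta\lambda_j\le\beta\lambda_J\le d\beta^3\gamma=d\,q^{4m-\kappa}=o(1),\qquad 0\le j\le J.\tag{22}$$

**Lemma 5.1 (Loss at a node).** *If $v=[t,t']$ has height $j$ and $P=P_v$, then*

$$\langle N_P\,e_{t'}\rangle_v\le\lambda_j\langle E_P\rangle_v.\tag{23}$$

*Proof.* Suppose first that $v$ is a leaf. A partial sum can be nonzero only if the preceding partial sum or the newly added coordinate is nonzero. Summing these two-view inequalities gives $e_{t'}\preceq_2d\,e_t$. Since $t\in P$, (19) gives $N_Pe_{t'}\preceq_6d\gamma E_P$, which implies (23).

Now let $j\ge1$ and $\lambda=\lambda_{j-1}$. Drop the subscript $v$, and write

$$N_i=N_{P\cup\{\tau_i\}},\qquad f_i=e_{\tau_i},\qquad g_i=g_{P,\sigma^i}.$$

Thus $N_0=N_P$. Define the numbers

$$E=\langle E_P\rangle,\qquad C_i=\langle g_iE_P\rangle,\qquad \Delta_i=\langle N_0-N_i\rangle,\qquad\psi_i=\langle N_0f_i\rangle,\qquad\psi=\max_{0\le i\le\beta}\psi_i .$$

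The children use every seed exactly once. Hence (19) gives

$$\sum_{i=1}^\beta C_i=\beta\langle a_PE_P\rangle\le q^mE.\tag{24}$$

We derive three further estimates. Every use of (16) below involves at most ten views.

First, $\langle N_i(1-N_0)\rangle\le4\langle N_iE_P\rangle\le4\gamma E$. Therefore

$$\begin{aligned}\psi_i&=\langle N_0N_if_i\rangle+\langle N_0(1-N_i)f_i\rangle\\&\le\gamma\psi_i+d\langle N_0(1-N_i)\rangle\\&=\gamma\psi_i+d\Delta_i+d\langle N_i(1-N_0)\rangle .\end{aligned}$$

Since $\psi_i\ge0$ and $\gamma\le1/2$,

$$\psi_i\le2d(\Delta_i+4\gamma E).\tag{25}$$

Second, for $i\ge1$, (18) and (19) give

$$\begin{aligned}\Delta_i-\Delta_{i-1}&\le\langle N_{i-1}(1-N_i)\rangle\le4\langle N_{i-1}(E_P+f_i)\rangle\\&\le4\gamma E+4\langle N_{i-1}f_i\rangle.\end{aligned}\t\tag{26}$$

Third, the induction hypothesis at $v_i$, transported by (17), gives

$$\langle g_iN_{i-1}f_i\rangle\le\lambda\big(C_i+\langle g_if_{i-1}\rangle\big).$$

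Moreover,

$$\langle g_if_{i-1}\rangle\le\langle N_0f_{i-1}\rangle+d\langle g_i(1-N_0)\rangle\le\psi+4dC_i,$$

$$\langle(1-g_i)N_{i-1}f_i\rangle\le d\langle N_{i-1}E_P\rangle\le d\gamma E.$$

Combining these three inequalities,

$$\langle N_{i-1}f_i\rangle\le\lambda(5dC_i+\psi)+d\gamma E.\tag{27}$$

Insert (27) into (26) and sum, using $\Delta_0=0$ and (24). For every $i$,

$$\Delta_i\le20d\lambda q^mE+8d\beta\gamma E+4\beta\lambda\psi.$$

Since $d\beta\gamma\le\lambda$, (25) now yields

$$\psi\le2d(20dq^m+12)\lambda E+8d\beta\lambda\,\psi.$$

By (22), $8d\beta\lambda\le1/2$. Hence $\psi\le128d^2q^m\lambda E\le\lambda_jE$. The left side of (23) is $\psi_\beta\le\psi$. $\square$

**Lemma 5.2 (Separation of the objectives).** *Every nonnegative solution $p$ of (10) satisfies $\varphi_1(p)\ge8/9$.*

*Proof.* For an epoch boundary $t$, let $D_t=\langle1-N_{\{t\}}\rangle$, computed at a root with endpoint $t$. Consecutive roots give the same value, and $D_0$ is the quantity in (11).

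At a root $[t,t']$, (19) gives $\langle e_t\rangle\le\gamma\langle e_t\rangle+dD_t$. Thus $\langle e_t\rangle\le2dD_t$. By (18) and Lemma 5.1,

$$D_{t'}\le D_t+\langle N_{\{t\}}(1-N_{\{t'\}})\rangle\le D_t+4\lambda_J\langle e_t\rangle\le(1+8d\lambda_J)D_t.$$

At the last root let $\pi=\langle1[(w_T)_1\ne0]\rangle\in[0,1]$. By (19), $\pi\le\gamma\pi+D_T$. For large $q$ we obtain

$$\pi\le\frac{(1+8d\lambda_J)^L}{1-\gamma}D_0\le\frac98\,2^{L-1}D_0.$$

The output table has mass at least $1-\pi$ on $(w_T)_1\ne1$. Hence $\varphi_1(p)\ge\frac89\pi+1-\pi\ge\frac89$. $\square$

## 6 Removing small residuals: proof of Theorem 1.1

**Lemma 6.1 (Repair of the tables).** *Let $\zeta\le n^{-5}$, and let $p\ge0$ satisfy each equation of (10) with error at most $\zeta$. There is an exact solution $p''\ge0$ with $\|p''-p\|_\infty\le3n^3\zeta$.*

*Proof.* For a character $\chi$ of $G$ that factors through $V$, put $\hat p_V(\chi)=\sum_up_V(u)\chi(u)$. The equations of a pair $(V,V')$ are equivalent to $\hat p_V(\chi)=\hat p_{V'}(\chi)$ for all $\chi$ that factor through $V'$. For the given $p$, each of these equalities has error at most $n\zeta$.

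For each nontrivial $\chi$, these equalities define a graph on at most $n$ tables. Replace each coefficient by the average over its connected component. Set every coefficient of the trivial character to one. No coefficient changes by more than $n^2\zeta$.

Conjugate characters have the same graph, so Fourier inversion gives a real solution $p'$ of (10). It satisfies $\|p'-p\|_\infty\le n^2\zeta$.

Put $p''=(1-\theta)p'+\theta\bar p$ with $\theta=n^3\zeta$. Every entry of $\bar p$ is at least $1/n$, so $p''\ge0$. Since $\|p'-\bar p\|_\infty\le2$, the distance bound follows. $\square$

We now prove the theorem. Read pointwise, (19) says that $N_{\{0\}}(w)\le\gamma$ for $w\ne0$. So $D_0(\bar p)\ge1/2$ and $\Phi\ge2^{L-2}$. Every coefficient of the linear form $\varphi_1/\Phi$ in the variables $p$ is therefore at most 2.

Let $\zeta=\varepsilon n^{-5}$, and let $x\ge0$ satisfy $\|A^1x-b\|_\infty\le\zeta$. Lemmas 5.2 and 6.1, together with (12) and $\Phi\le 2^L$, give

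$$z_i\ge\tfrac89\,2^{-L}-7n^4\zeta\qquad\text{for every }i.$$

The table entries of $x$ sum to at least $n_1(1-\zeta)$. Since $n_2\ge0.9n$ and $\varepsilon\le\frac23 2^{-L}$,

$$\mathbf 1^Tx\ge n_1+0.8\,n\,2^{-L}-8\varepsilon>n_1+\varepsilon n.\tag{28}$$

Suppose a method returns an $\varepsilon$-solution of program 0 after $K$ rounds, where $(K+2)(k+1)<T$. Fix its functions, including all random and instance-dependent choices, and run them on program 1. By Lemma 3.3 and (13), the output is nonnegative, has residual at most $\zeta$, and has objective value at most $n_1+\varepsilon n$. This contradicts (28). Therefore

$$K\ge\frac{T}{k+1}-2.$$

By (6), there is a constant $c_1>0$, depending only on $k$ and $\eta$, such that

$$T\ge c_1L\,(n/L)^{J/(2J+200)}\ge c_1n^{-50/J}\sqrt{nL}.$$

Also $L\ge\frac13n^{-1/J}\min\{n,\log(1/\varepsilon)\}$. The total loss in the exponent is $50.5/J<\eta$, so (4) holds for large $n$. $\square$

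## 7 Consequences and limits of the result

### 7.1 Newton systems, matrix functions and other barriers

Take arity three and suppose that $A$ has at most $2n$ rows. Say that a matrix $Z$ indexed by $\Omega\times\Omega$ is *held* if $Z_{ij}$ is stored at $(i,j,l)$ for every $l$. Vectors are held as diagonal matrices and scalars as constant matrices. The data are held initially, and we may assume that nothing is ever erased.

**Lemma 7.1 (Cost of linear algebra).** *Entrywise functions, products and transposes of held matrices can be computed in $O(1)$ rounds. So can any function of the multiset of entries of a held matrix. Any spectral function of a held symmetric matrix, including its pseudoinverse, can be computed in $O(\log n)$ rounds.*

*Proof.* Entrywise functions are immediate. At $(i,j,l)$, the multiset in (3) supplies the pairs $(Z_{ih},Z'_{hj})$ for $h\in\Omega$, and hence $(ZZ')_{ij}$. Two rounds collect the multiset of all entries.

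Using the stored equalities, a position can read the position obtained by overwriting one of its indices with another. The chain $(i,j,l)$, $(i,j,i)$, $(j,j,i)$, $(j,i,i)$ then gives the transpose in three rounds.

Entries may be lists, so repeated doubling computes all of $Z^0,\dots,Z^{|\Omega|}$ in $O(\log n)$ rounds. Their traces determine the spectrum of a symmetric $Z$. Any spectral function of $Z$ is a linear combination of these powers, with coefficients determined by the spectrum. $\square$

Consider a Newton system

$$A\Delta x=r_1,\qquad A^T\Delta y+\Delta s=r_2,\qquad S\Delta x+X\Delta s=r_3,$$

with positive diagonal $X,S$ and $r_1\in\operatorname{range}A$, all held. It is solved by

$$\Delta y=(AXS^{-1}A^T)^{+}\big(r_1-AS^{-1}(r_3-Xr_2)\big)$$

and substitution. This costs $O(\log n)$ rounds, for any number of held scalings and right-hand sides at once. Leverage scores are diagonal entries of a projection matrix and have the same cost. Scalar choices that depend arbitrarily on the LP or on random bits can be built into $F_r$.

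**Corollary 7.2 (Iteration bound).** *Suppose that the initialization and each iteration of an LP method consist of $n^{o(1)}$ successive operations of these kinds. In the worst case over programs with $b=A\mathbf 1$ and $c=\mathbf 1$, it needs at least $n^{1/2-o(1)}$ iterations to return a $1/3$-solution.*

*Proof.* Combine Lemma 7.1 with Theorem 1.1 for $k=3$ and each $\eta>0$. $\square$

These operations permit coordinatewise centering targets, product correctors, separable barriers, and barrier weights computed from leverage scores. They also permit infeasible starts computed symmetrically from the data. Whether a particular published algorithm stays within $n^{o(1)}$ operations per iteration must be checked from its description.

A message-passing layer on the constraint–variable graph costs $O(1)$ rounds. Thus (4) also bounds, up to a constant factor, the depth of graph neural networks that return $\varepsilon$-solutions. This holds for any width and weights, provided the network has no random or positional node features.

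### 7.2 Matching upper bounds

From $(\mathbf 1,0,\mathbf 1)$, the short-step primal-dual method remains feasible and multiplies the gap by $1-0.4/\sqrt n$ with each Newton system [3, Chapter 5]. Dependent rows do not affect its iterates $x,s$. Hence $O(\sqrt n\log(1/\varepsilon)\log n)$ rounds of arity three suffice.

Color refinement of the rows and columns stabilizes within $|\Omega|\le3n$ steps, each costing $O(1)$ rounds. By [4], some optimal solution is constant on the stable color classes. The unrestricted function $F_{\rm out}$ can return it, so $O(n)$ rounds suffice for every $\varepsilon$.

Consequently, fix $k\ge3$ and consider programs with $b=A\mathbf 1$, $c=\mathbf 1$ and at most $2n$ rows. The worst-case number of rounds is

$$n^{1/2\pm o(1)}\quad\text{if }\varepsilon\le\tfrac13\text{ and }\log(1/\varepsilon)=n^{o(1)},\qquad\qquad n^{1\pm o(1)}\quad\text{if }\log(1/\varepsilon)\ge n.$$

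### 7.3 What remains open

At intermediate accuracies, a gap remains between $\sqrt{n\log(1/\varepsilon)}$ and $\min\{n,\sqrt n\log(1/\varepsilon)\}$. We have not removed the factor $n^{-\eta}$. The threshold on $n$ is very large, and the matrices $B_t$ are chosen probabilistically.

The theorem excludes independent random labels on coordinates, and hence coordinate sampling and sketching. For example, it does not apply to the randomized coordinate steps of [17]. It also excludes tie-breaking by index and rounding errors that depend on the order of summation. Some such restriction is necessary in this model: once every column has its own label, $F_{\rm out}$ can simply look up an optimal solution.

## 8 Relation to earlier work

Todd and Ye [2] proved a lower bound of order $n^{1/3}$ for long-step primal-dual algorithms. The note [1] proves order $\min\{n,\sqrt n\log(1/\varepsilon)\}$ for tail-preserving Newton-span computations. Its invariant, that unexposed coordinates carry identical values, is the starting point of this paper. In [1] the invariant rests on the permitted form of the directions. The rows of that matrix have different multisets of entries, so a bounded number of rounds of (3) distinguishes all its distinct columns. Our instance keeps coordinates indistinguishable when the whole matrix is inspected. Within its own model, the bound of [1] is sharper than (4).

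Other lower bounds restrict the path or the access to the input. The constructions of [5] concern methods that stay in a neighborhood of the central path. The parallel bound of [15] concerns general convex functions given by a first-order oracle. Mulmuley's bounds [16] concern arithmetic machines without bit operations and use inputs of polynomial bit length, whereas our instance for $\varepsilon=1/3$ has logarithmic bit length.

Section 3 adapts the twisting argument of Cai, Fürer and Immerman [6] and its version for linear equations [7]. Lower bounds on the number of Weisfeiler–Leman rounds for graphs and relational structures are due to Fürer and to Berkholz and Nordström [8], among others. Those bounds do not supply a small LP whose optimal value changes by a constant fraction of the initial gap. On the positive side, linear programming is definable in fixed-point logic with counting [9], and graph neural networks can represent LP solutions and simulate interior-point steps [10].

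The tables form a local-marginal relaxation in the style of Sherali and Adams [11]. Encoding the successive states of a computation so that errors do not multiply is an idea from interactive and no-signaling proofs [12, 13]. Kalai, Raz and Regev [14] applied no-signaling proofs to the space complexity of linear programming. What we add to these ingredients is the addressing rule (9), the local certificate for the hash (8), and the recursion of Lemma 5.1. They bring the size down to nearly $T^2$, which is what an unconditional bound with exponent $1/2$ requires.

## References

[1] GPT-6 Astra, prompted by W. Gao and H. Liu. *An $\Omega(\sqrt n)$ lower bound for infeasible-start long-step interior-point methods*. Note, September 5, 2026.

[2] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research* 62, 233–252, 1996.

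[3] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, 1997.

[4] M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.

[5] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming* 113, 2008. See also X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry* 2, 2018.

[6] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[7] A. Atserias, A. Bulatov and A. Dawar. Affine systems of equations and counting infinitary logic. *Theoretical Computer Science* 410, 2009.

[8] M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001. See also C. Berkholz and J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*, 2016.

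[9] M. Anderson, A. Dawar and B. Holm. Solving linear programs without breaking abstractions. *Journal of the ACM* 62, 2015.

[10] Z. Chen, J. Liu, X. Wang, J. Lu and W. Yin. On representing linear programs by graph neural networks. *ICLR*, 2023. See also C. Qian, D. Chételat and C. Morris. Exploring the power of graph neural networks in solving linear optimization problems. *AISTATS*, 2024.

[11] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 1990.

[12] U. Feige and J. Kilian. Making games short. *STOC*, 1997. See also S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *Journal of the ACM* 62, 2015.

[13] Y. T. Kalai, R. Raz and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. *STOC*, 2014.

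[14] Y. T. Kalai, R. Raz and O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.

[15] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[16] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing* 28, 1999.

[17] S. Jiang, R. Kyng and G. Zöcklein. *Solving linear programs in truly matrix multiplication time*. arXiv:2612.24403, 2026.
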